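\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def \bel {\mathrm{bel}}

\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\textsc{Remark} \stepcounter{remark} \arabic{remark}:}
{\end{quote}}
\newcounter{example}
\newenvironment{example}
{\begin{quote}\textsc{Example} \stepcounter{example} \arabic{example}:}
{\end{quote}}
\newenvironment{proof}{\medskip\noindent \textbf{Proof:} }{\hspace*{\fill}
$\blacksquare$ \par\medskip}

\begin{document}

\title{An uncertainty principle for belief functions\\ on finite lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A belief function on a finite lattice, with positive mass on the top element,
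can be described by its masses, or by the weights of its decomposition into
simple support functions. Let $K$ be the lattice of infima of its focal
elements. Either description can be exponentially shorter than $K$, and we show
that they cannot both be. If there are $s\geq 2$ focal elements and $t-1$
weights different from 1, then
$\log|K|\leq 100\,(3+\log\log s)^2\log s\,\log t$. Examples on Boolean lattices
show that this is sharp up to a power of $\log\log|K|$. In particular, the
largest $K$ compatible with $s,t\leq n$ has $n^{(\log n)^{1+o(1)}}$ elements,
and each description can be computed from the other in a number of arithmetic
and lattice operations which is quasi-polynomial in $s+t$. The bound fails if
masses are allowed to be negative.
\end{abstract}

\section{Introduction}
In the theory of evidence there are two standard ways of writing down a belief
function. One lists the focal elements with their masses. The other, due to
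Shafer \cite{sha76} and Smets \cite{sme95}, expresses the belief function as a
Dempster combination of simple support functions and lists their weights. It is
the description on which, for instance, Den{\oe}ux's cautious rule operates
\cite{den08}. Following work of Barth\'elemy \cite{bar00}, Grabisch \cite{gra09}
showed that both descriptions are available on any finite lattice $L$, as soon
as the top element has positive mass. We make this assumption throughout.

One goes from masses to weights by summing over the lattice, taking a logarithm,
and applying M\"obius inversion. Chaveroche, Davoine and Cherfaoui \cite{cdc21}
showed that only a part of $L$ is involved, namely the set $K$ of infima of
focal elements, which they call \emph{focal points}. Thus $K$ is the lattice
that the belief function really uses. Let $s$ be the number of focal elements,
and $t-1$ the number of weights different from 1. The size of $K$ can be
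exponential in $s$, and it can be exponential in $t$. We ask whether it can be
exponential in both. More precisely, \emph{how large a lattice can a belief
function use if both of its descriptions are short?}

The answer is quasi-polynomial. Our main result is that, for $s\geq2$,
\begin{equation}\label{eq:main}
\log|K|\leq 100\,(3+\log\log s)^2\,\log s\,\log t,
\end{equation}
whatever the lattice and the values of the masses. It is completed by the
following facts.
\begin{itemize}
\item If the top element has mass at least $2/3$, then
$\log|K|\leq 32\log s\log t$.
\item There are belief functions with $K$ Boolean and
$\log s\log t\leq\log|K|\cdot\log(2\log|K|)$. They range from the case where $s$
is logarithmic in $|K|$ to the case where $t$ is. Consequently, the maximum of
$|K|$ for $s,t\leq n$ is $n^{(\log n)^{1+o(1)}}$.
\item Masses can be converted into weights, and back, with a number of
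arithmetic and lattice operations which is quasi-polynomial in the combined
length of the input and the output.
\item Nonnegativity is essential. With signed masses and $s,t\leq n$, the size
of $K$ can exceed $2^{n^{0.63}}$.
\end{itemize}

Inequality (\ref{eq:main}) has the form of an uncertainty principle. Those of
Donoho and Stark \cite{dost89} for the Fourier transform, and of Goh
\cite{goh23} for M\"obius inversion on infinite posets, concern linear
transformations, whereas the passage from masses to weights is not linear. The
closest work on belief functions is \cite{cdc21}, which yields
$|K|\leq 2^{\min(s,t)-1}$. We know of no earlier bound using $s$ and $t$
together. For Boolean-valued functions, a quantity analogous to $|K|$ was
studied by Mande, Sanyal and Sherif \cite{mss22}, from whom we borrow the
example with signed masses.

The proof adapts two tools of transcendence theory (see \cite{wal00}). The first
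is the Schwarz lemma for an exponential sum with many zeros. The second is the
comparison of an upper and a lower bound for a determinant, as in the methods of
Laurent and of Bombieri and Pila \cite{bopi89}. In number theory the lower
bounds come from integrality. Here they come from the nonnegativity of the
masses.

Section \ref{sec:back} fixes notation and recalls the decomposition. Section
\ref{sec:size} proves (\ref{eq:main}), and Section \ref{sec:sharp} shows how far
it is sharp. All lattices are finite, $\log$ is the logarithm to base 2, and
$\ln$ is the natural logarithm.

\section{Background}
\label{sec:back}
\subsection{Lattices}
Let $(L,\leq)$ be a lattice, with infimum $\wedge$, supremum $\vee$, top $\top$
and bottom $\bot$. We write $[x,y]:=\{u\mid x\leq u\leq y\}$, and
$y\wedge A:=\{y\wedge a\mid a\in A\}$ for $A\subseteq L$.

We denote by $\langle A\rangle$ the set of infima of subsets of $A$, the empty
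subset giving $\top$. It is a lattice for the induced order, with the same
infimum as $L$ but possibly a different supremum. We have $\langle A\rangle=L$
if and only if $A$ contains all meet-irreducible elements of $L$. In the Boolean
lattice $2^\Omega$, these are the co-atoms $\Omega\setminus\{\omega\}$.

\subsection{M\"obius inversion and Dempster's rule}
For $a:L\rightarrow\mathbb{R}$ we put $\widehat a(x):=\sum_{u\geq x}a(u)$. If
$\mu$ is the M\"obius function of $L$ \cite{rot64}, then $a$ is recovered by
\begin{equation}\label{eq:inv}
a(x)=\sum_{u\geq x}\mu(x,u)\,\widehat a(u).
\end{equation}
Let $\delta_y$ be the function equal to 1 at $y$ and 0 elsewhere. Then
$\widehat{\delta_y}(x)$ is 1 if $x\leq y$, and 0 otherwise.

\emph{Dempster's rule}, without normalization, is the operation
\[
(a\oplus a')(x):=\sum_{u\wedge u'=x}a(u)\,a'(u').
\]
It is bilinear, commutative and associative, with unit $\delta_\top$. We write
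$a^{\oplus j}$ for the $j$th power, with $a^{\oplus0}:=\delta_\top$. Since
$u\wedge u'\geq x$ means that $u\geq x$ and $u'\geq x$, we have (see
\cite{gra09})
\begin{equation}\label{eq:prod}
\widehat{a\oplus a'}=\widehat a\;\widehat{a'}.
\end{equation}

\subsection{Belief functions, weights and focal points}
A \emph{belief function} on $L$ is a function $\bel(x)=\sum_{u\leq x}m(u)$,
where the \emph{mass} $m$ is nonnegative and sums to 1. In \cite{gra09} it is
also required that $m(\bot)=0$. Our upper bounds do not need this condition, and
our examples satisfy it. The \emph{commonality function} is $q:=\widehat m$. It
is antitone, and $q(\bot)=1$.

We say that $\bel$ is \emph{non-dogmatic} if $m(\top)>0$. Then $q$ is positive,
and we can define $c:L\rightarrow\mathbb{R}$ by
\begin{equation}\label{eq:c}
\widehat c=\ln q.
\end{equation}
The \emph{weight} of an element $y\neq\top$ is
\[
w_y:=e^{-c(y)}=\prod_{x\geq y}q(x)^{-\mu(y,x)}.
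\]
Theorem 1 of \cite{gra09} states that
\[
m=\bigoplus_{y\neq\top}\big((1-w_y)\,\delta_y+w_y\,\delta_\top\big).
\]
The factors are the masses of \emph{simple support functions}, in the
generalized sense where $w_y$ may exceed 1. A factor with $w_y=1$ can be
omitted.

\begin{definition}
Let $\bel$ be non-dogmatic. An element $y$ is \emph{focal} if $m(y)\neq0$, and
\emph{active} if $y=\top$ or $w_y\neq 1$. We denote by $F$ the set of focal
elements and by $W$ the set of active elements, and we put
\[
s:=|F|,\qquad t:=|W|,\qquad K:=\langle F\rangle.
\]
The elements of $K$ are the \emph{focal points}.
\end{definition}
Both $F$ and $W$ contain $\top$, and $c$ vanishes outside $W$. The next result
comes from \cite{cdc21}. We include a short proof.
\begin{lemma}\label{lem:same}
For any non-dogmatic belief function, $\langle F\rangle=\langle W\rangle$.
\end{lemma}
\begin{proof}
Take a real polynomial $P$ such that $P(q(x))=\ln q(x)$ for all $x\in L$. By
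(\ref{eq:inv}) and (\ref{eq:prod}) we have $c=P(m)$, powers being taken for
$\oplus$. Every power of $m$ vanishes outside $\langle F\rangle$, so
$W\subseteq\langle F\rangle$. Interpolating the exponential instead shows that
$m$ is a polynomial in $c$, so $F\subseteq\langle W\rangle$.
\end{proof}

\section{The number of focal points}
\label{sec:size}
We fix a non-dogmatic belief function with $s\geq2$. By Lemma \ref{lem:same} we
have $t\geq2$ as well, so that
\[
\sigma:=\log s\,\log t\geq\log s\geq1.
\]
Since $m$ and $c$ vanish outside $K$, the relations $\widehat m=q$ and
$\widehat c=\ln q$ remain true on the lattice $K$. Up to the proof of Theorem
\ref{th:main} we work in $K$, so intervals, suprema and the M\"obius function
are those of $K$.

We count focal points by grouping those whose commonalities are comparable in
size.
\begin{definition}
For $y\in K$ and a real number $r>1$, the \emph{ball} with top $y$ and ratio $r$
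is
\[
B(y,r):=\{x\in K\mid x\leq y,\ q(x)\leq r\,q(y)\}.
\]
We put $\beta(r):=\max_{y\in K}\log|B(y,r)|$.
\end{definition}
The function $\beta$ is nondecreasing. As $q$ is antitone,
\begin{equation}\label{eq:conv}
x\in B(y,r)\quad\text{implies}\quad[x,y]\subseteq B(y,r).
\end{equation}
When $y$ is fixed, we write $\xi(u):=q(u)/q(y)$. Thus $1\leq\xi\leq r$ on
$B(y,r)$.

For integers $I,J\geq0$, let $R(I,J)$ be the set of infima of $I$ active
elements and $J$ focal elements, repetitions being allowed. The following lemma
describes how the two short descriptions will be used.
\begin{lemma}\label{lem:short}
\begin{itemize}
\item[(i)] Let $y\in K$. For all integers $i,j\geq0$ there is a function
$a_{ij}:K\rightarrow\mathbb{R}$ such that
\[
\widehat{a_{ij}}(u)=\begin{cases}
\xi(u)^j\,(\ln\xi(u))^i, & \text{if } u\leq y\\
0, & \text{otherwise,}
\end{cases}
\]
and $a_{ij}$ vanishes outside $y\wedge R(I,J)$ whenever $i\leq I$ and $j\leq J$.
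\item[(ii)] For every real $Z>0$ there are integers $I,J\geq0$ such that
\[
(I+1)(J+1)>Z\quad\text{and}\quad\log|R(I,J)|\leq2\sqrt{Z\sigma}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put
\[
a_{ij}:=q(y)^{-j}\;\delta_y\oplus m^{\oplus j}\oplus
\big(c-(\ln q(y))\,\delta_\top\big)^{\oplus i}.
\]
The formula for $\widehat{a_{ij}}$ follows from (\ref{eq:prod}) and
(\ref{eq:c}). This function vanishes outside $y\wedge R(i,j)$, and
$R(i,j)\subseteq R(I,J)$ because $\top$ is both focal and active.

(ii) Take $I:=\lfloor\sqrt{Z\log s/\log t}\rfloor$ and
$J:=\lfloor\sqrt{Z\log t/\log s}\rfloor$, and use $|R(I,J)|\leq t^Is^J$.
\end{proof}

We therefore have $(I+1)(J+1)$ functions living on a set whose logarithmic size
is only linear in $I$ and $J$. Both of the arguments below rest on this
difference between a product and a sum.

\subsection{Balls of small ratio}
We need a standard form of the Schwarz lemma.
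\begin{lemma}\label{lem:schwarz}
Let $\varphi$ be an entire function such that $\varphi^{(i)}(j)=0$ for all
integers $0\leq i\leq I$ and $0\leq j\leq J$. Put $D:=(I+1)(J+1)$. Then for
every integer $k\geq1$,
\[
|\varphi(k)|\leq2^{-D}\max_{|z|=3k}|\varphi(z)|.
\]
\end{lemma}
\begin{proof}
If $k\leq J$, the left side is 0. Otherwise, let
$P(z):=\prod_{j=0}^J(z-j)^{I+1}$. Then $|P(k)|\leq k^D$, while
$|P(z)|\geq(2k)^D$ for $|z|=3k$. Apply the maximum principle to the entire
function $\varphi/P$.
\end{proof}

\begin{proposition}\label{prop:small}
Let $y\in K$ and $B:=B(y,3/2)$. If $(I+1)(J+1)>8\log|B|$, then
$B\subseteq y\wedge R(I,J)$. Consequently, $\beta(3/2)\leq32\,\sigma$.
\end{proposition}
\begin{proof}
Suppose that some $x\in B$ is not in $y\wedge R(I,J)$. Then $x\neq y$, so
$k:=\lfloor\log|B|\rfloor\geq1$. Consider the entire function
\[
\varphi(z):=\sum_{u\in[x,y]}\mu(x,u)\,\xi(u)^z.
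\]
By (\ref{eq:inv}) and Lemma \ref{lem:short} (i), we have
$\varphi^{(i)}(j)=a_{ij}(x)=0$ for $i\leq I$ and $j\leq J$. We shall prove that
\begin{equation}\label{eq:growth}
\varphi(k)>0\quad\text{and}\quad\max_{|z|=3k}|\varphi(z)|\leq2^{8k}\varphi(k).
\end{equation}
Since $(I+1)(J+1)>8k$, this contradicts Lemma \ref{lem:schwarz}.

Let $E$ be the set of focal elements $e$ with $e\geq x$ and $e\not\geq y$. Put
$p(e):=m(e)/q(y)$ for $e\in E$, and $p:=0$ outside $E$. For $u\in[x,y]$ we have
$\xi(u)=1+\widehat p(u)$, and
\[
0\leq\widehat p(u)\leq\sum_{e\in E}p(e)=\xi(x)-1\leq\tfrac12.
\]
The binomial series, together with (\ref{eq:inv}) and (\ref{eq:prod}), gives
\begin{equation}\label{eq:newton}
\varphi(z)=\sum_{j\geq0}\binom zj A_j,
\end{equation}
where
\[
A_j:=(\delta_y\oplus p^{\oplus j})(x)
=\sum_{\substack{(e_1,\ldots,e_j)\in E^j\\ y\wedge e_1\wedge\cdots\wedge e_j=x}}
p(e_1)\cdots p(e_j)\geq0.
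\]

Call a tuple of elements of $E$ \emph{complete} if its infimum with $y$ is $x$.
Complete tuples exist, because $x$ is an infimum of focal elements. Every
complete tuple contains a minimal complete subtuple, say of length $i$. By
minimality, the $2^i$ subtuples of the latter have distinct infima with $y$:
if two of them had the same infimum, an entry belonging to only one of the two
could be deleted. These infima lie in $[x,y]\subseteq B$, so $i\leq k$.

It follows first that $A:=A_0+\cdots+A_k$ is positive, and (\ref{eq:newton})
gives $\varphi(k)\geq A>0$. Next, we bound $A_j$ by choosing the positions of a
complete subtuple of length $i\leq k$ and letting the other entries range over
$E$:
\[
A_j\leq\sum_{i=0}^{k}\binom ji\,2^{-(j-i)}A_i.
\]
For $|z|=3k$ we have $\big|\binom zj\big|\leq\binom{3k+j-1}{j}$. Differentiating
the series of $(1-\theta)^{-3k}$ a total of $i$ times at $\theta=1/2$, we get,
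for $i\leq k$,
\[
\sum_{j\geq i}\binom{3k+j-1}{j}\binom ji\,2^{-(j-i)}
=\binom{3k+i-1}{i}\,2^{3k+i}\leq2^{8k}.
\]
Hence $|\varphi(z)|\leq2^{8k}A\leq2^{8k}\varphi(k)$. This proves
(\ref{eq:growth}), and the first assertion.

For the second one, we may assume $|B|\geq2$. Apply Lemma \ref{lem:short} (ii)
with $Z=8\log|B|$. Then $\log|B|\leq\log|R(I,J)|\leq2\sqrt{8\sigma\log|B|}$,
that is, $\log|B|\leq32\,\sigma$.
\end{proof}

No lower bound on the masses was needed. The number $\varphi(k)$ can be
arbitrarily small, but nonnegativity forces $\varphi$ to be small with it on the
whole circle.

\subsection{Balls of arbitrary ratio}
For large ratios the binomial series diverges. We proceed instead by covering a
ball of ratio $r$ with balls of ratio $\sqrt r$, whose number is bounded through
a determinant. The lower bound on this determinant uses the factorization of
Wilf \cite{wil68} and Lindstr\"om \cite{lin69} for matrices indexed by a
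semilattice. The upper bound uses an entrywise approximation by a matrix of low
rank, in the spirit of Alon \cite{alo09}.

\begin{proposition}\label{prop:double}
For every $r>1$,
\[
\sqrt{\beta(r)}\leq\sqrt{\beta(\sqrt r)}+10\sqrt\sigma.
\]
\end{proposition}
\begin{proof}
Let $B=B(y,r)$ be a ball of maximal size, and $M:=|B|$, so that
$\log M=\beta(r)$. We may assume $M\geq2$. Let $N$ be the least positive integer
such that $r^N\geq M^2$, and put
\[
a:=q(y)^{-N}\,\delta_y\oplus m^{\oplus N},\qquad
V:=\{v\in B\mid a(v)\geq1/M\}.
\]
The function $a$ is nonnegative, it vanishes at every $u\not\leq y$, and
$\widehat a(u)=\xi(u)^N$ for $u\leq y$.

We first show that the balls $B(v,\sqrt r)$, $v\in V$, cover $B$. Let $x\in B$.
The sum $\xi(x)^N=\sum_{v\in[x,y]}a(v)$ has at most $M$ terms by
(\ref{eq:conv}). So some $v\in[x,y]$ satisfies $a(v)\geq\xi(x)^N/M\geq1/M$, and
belongs to $V$. Moreover $\xi(v)^N\geq a(v)\geq\xi(x)^N/M$, whence
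$q(x)/q(v)\leq M^{1/N}\leq\sqrt r$. Therefore
\begin{equation}\label{eq:cover}
\beta(r)\leq\log|V|+\beta(\sqrt r).
\end{equation}
It now suffices to prove that
\begin{equation}\label{eq:V}
\log|V|\leq10\sqrt{\sigma\beta(r)}.
\end{equation}
Indeed, the proposition then follows on dividing (\ref{eq:cover}) by
$\sqrt{\beta(r)}$ and using $\beta(\sqrt r)\leq\beta(r)$.

If $N=1$, then $V\subseteq y\wedge F$, so
$\log|V|\leq\min(\log s,\beta(r))\leq\sqrt{\sigma\beta(r)}$. Assume from now on
that $N\geq2$. Then $r\leq r^{N-1}<M^2$, so $r^N\leq M^4$. Consider the matrix
\[
G:=\big(\widehat a(v\vee v')\big)_{v,v'\in V}.
\]
By (\ref{eq:conv}), all the elements $v\vee v'$ belong to $B$.

Let us bound $\det G$ from below. For $u\in K$, let $\zeta_u\in\{0,1\}^V$ be the
column vector whose entry at $v$ is 1 if and only if $v\leq u$. For any
$h:K\rightarrow\mathbb{R}$,
\begin{equation}\label{eq:gram}
\big(\widehat h(v\vee v')\big)_{v,v'\in V}
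=\sum_{u\in K}h(u)\,\zeta_u\zeta_u^{T}.
\end{equation}
The square matrix $U$ with columns $\zeta_u$, $u\in V$, is triangular with unit
diagonal when $V$ is listed along a linear extension of its order. Since
$a\geq0$ everywhere and $a\geq1/M$ on $V$, formula (\ref{eq:gram}) shows that
$G-M^{-1}UU^T$ is positive semidefinite. Hence $G$ is positive definite, and
\begin{equation}\label{eq:det}
\det G\geq M^{-|V|}.
\end{equation}

Let us now approximate $G$. Take $I,J$ from Lemma \ref{lem:short} (ii) with
$Z=20\log M$, and put $D:=(I+1)(J+1)$ and $R:=R(I,J)$. Thus $2^D>M^{20}$. For
$\lambda\in[1,r]$, let $P_\lambda$ be the polynomial of degree less than $D$
whose derivatives of orders $0,\ldots,I$ agree with those of
$z\mapsto\lambda^z$ at $z=0,\ldots,J$. By linearity of interpolation,
\[
P_\lambda(N)=\sum_{i=0}^I\sum_{j=0}^J\alpha_{ij}\,\lambda^j(\ln\lambda)^i,
\]
with real coefficients $\alpha_{ij}$ which do not depend on $\lambda$. If
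$N\leq J$, then $P_\lambda(N)=\lambda^N$. If $N>J$, the remainder formula for
Hermite interpolation on $[0,N]$ gives
\[
|\lambda^N-P_\lambda(N)|\leq\frac{(N\ln\lambda)^D}{D!}\,\lambda^N
\leq2^{-D}\lambda^{3N},
\]
where we used $(2N\ln\lambda)^D/D!\leq\lambda^{2N}$. In both cases the error is
at most $2^{-D}M^{12}<M^{-8}$.

Put $h:=\sum_{i,j}\alpha_{ij}a_{ij}$, with $a_{ij}$ as in Lemma \ref{lem:short}
(i), and let $H$ be the matrix (\ref{eq:gram}) for this $h$. Its entries are the
numbers $P_{\xi(v\vee v')}(N)$, so they differ from those of $G$ by less than
$M^{-8}$. As $|V|\leq M$, the operator norm of $G-H$ is less than $M^{-7}$. On
the other hand $h$ vanishes outside $y\wedge R$, so $H$ has rank at most $|R|$
by (\ref{eq:gram}).

By the Courant--Fischer theorem applied to the kernel of $H$, at least $|V|-|R|$
eigenvalues of $G$ are less than $M^{-7}$. All eigenvalues are at most $M^5$,
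since the entries of $G$ lie in $[1,M^4]$. If we had $|V|\geq2|R|$, then
\[
\det G<(M^{-7})^{|V|/2}\,(M^5)^{|V|/2}=M^{-|V|},
\]
contrary to (\ref{eq:det}). Hence
$\log|V|<1+2\sqrt{20\,\sigma\beta(r)}$. This implies (\ref{eq:V}), because
$\sigma\beta(r)\geq1$ and $1+2\sqrt{20}<10$.
\end{proof}

\subsection{The uncertainty principle}
\begin{theorem}\label{th:main}
Consider a non-dogmatic belief function on a finite lattice, with $s\geq2$ focal
elements, $t$ active elements, and set of focal points $K$. Then:
\begin{itemize}
\item[(i)] $\log|K|\leq100\,(3+\log\log s)^2\log s\,\log t$.
\item[(ii)] If $r\geq2$ and $m(\top)\geq1/r$, then
$\log|K|\leq100\,(3+\log\log r)^2\log s\,\log t$.
\item[(iii)] If $m(\top)\geq2/3$, then $\log|K|\leq32\log s\,\log t$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $r\geq2$ and $l:=\lceil\log\log r\rceil+1$. Then
$r^{2^{-l}}\leq\sqrt2<3/2$. Applying Proposition \ref{prop:double} $l$ times,
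and then Proposition \ref{prop:small}, we obtain
\begin{equation}\label{eq:beta}
\sqrt{\beta(r)}\leq(10\,l+\sqrt{32})\sqrt\sigma
\leq(10\log\log r+26)\sqrt\sigma.
\end{equation}

If $m(\top)\geq1/r$, then $q(x)\leq1\leq r\,q(\top)$ for all $x$, so
$K=B(\top,r)$. Thus (ii) follows from (\ref{eq:beta}). In the same way, (iii)
follows from Proposition \ref{prop:small}.

For (i), let $x\in K$, and let $y$ have the largest mass among the focal
elements above $x$. Then $q(x)\leq s\,m(y)\leq s\,q(y)$. So the $s$ balls
$B(y,s)$, $y\in F$, cover $K$, and
$\log|K|\leq\log s+\beta(s)\leq\sigma+\beta(s)$. By (\ref{eq:beta}),
\[
\sqrt{\log|K|}\leq(10\log\log s+27)\sqrt\sigma,
\]
which gives (i).
\end{proof}

When the belief function uses the whole lattice, we have $s\leq|K|=|L|$, and the
theorem reads as follows.
\begin{corollary}\label{cor:up}
Let $L$ be a finite lattice with $|L|\geq2$. For every belief function on $L$
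such that $\top$ and all meet-irreducible elements are focal,
\[
\log s\,\log t\geq\frac{\log|L|}{100\,(3+\log\log|L|)^2}.
\]
\end{corollary}

The idea of computing on focal points only is that of \cite{cdc21}. Theorem
\ref{th:main} bounds its cost in terms of the input and the output.
\begin{corollary}
Assume that arithmetic operations, equality tests and infima in $L$ have unit
cost. For a non-dogmatic belief function, the list of weights different from 1
can be computed from the list of nonzero masses, and conversely, in
$n^{O(\log n\,(\log\log n)^2)}$ operations, where $n:=\max(s,t,4)$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:same}, we obtain $K$ from either list by adding $\top$ and
closing under infima. We then compute $q(x)$ for $x\in K$, either as
$\sum_{u\geq x}m(u)$ or as $\prod_{y\not\geq x}w_y$. Finally, going down from
$\top$ in $K$, we compute $m$ or $\gamma:=e^{c}$ by
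\[
m(x)=q(x)-\sum_{u\in K,\,u>x}m(u),\qquad
\gamma(x)=q(x)\Big/\prod_{u\in K,\,u>x}\gamma(u),
\]
and $w_y=1/\gamma(y)$. All this takes $O(|K|^3)$ operations, and Theorem
\ref{th:main} (i) applies.
\end{proof}

\section{Sharpness}
\label{sec:sharp}
A Dempster combination multiplies at worst the numbers of focal elements, but it
only adds the numbers of active elements. This is enough to build nearly
extremal examples.

Let $b\geq1$ and $k\geq2$ be integers, and let $\Omega$ be the disjoint union of
blocks $\Omega_1,\ldots,\Omega_b$ of size $k$. On $2^\Omega$, put
\begin{equation}\label{eq:blocks}
m_i:=\Big(1-\frac1{3b}\Big)\delta_\Omega
+\frac1{3bk}\sum_{\omega\in\Omega_i}\delta_{\Omega\setminus\{\omega\}},
\qquad m:=m_1\oplus\cdots\oplus m_b.
\end{equation}
In words, each of $b$ independent sources rules out at most one point of its own
block.

\begin{proposition}\label{prop:blocks}
The belief function (\ref{eq:blocks}) has $m(\emptyset)=0$,
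$m(\Omega)\geq2/3$, and
\[
s=(k+1)^b,\qquad t\leq b\,2^k,\qquad|K|=2^{bk}.
\]
In particular, $\log s\,\log t\leq\log|K|\cdot\log(2\log|K|)$.
\end{proposition}
\begin{proof}
The focal elements are the sets which miss at most one point of each block.
There are $(k+1)^b$ of them, and none is empty since $k\geq2$. They include the
co-atoms, so $K=2^\Omega$. Also $m(\Omega)=(1-\frac1{3b})^b\geq2/3$.

By (\ref{eq:prod}) and (\ref{eq:c}) we have $c=c_1+\cdots+c_b$, where $c_i$
corresponds to $m_i$. By Lemma \ref{lem:same}, $c_i$ vanishes except on sets
whose complement is contained in $\Omega_i$. Hence $t\leq b\,2^k$. Lastly, since
$\log(k+1)\leq k$,
\[
\log s\,\log t\leq b\log(k+1)\,(k+\log b)\leq bk\log\big(b(k+1)\big)
\leq bk\log(2bk).
\]
\end{proof}

For $b=1$ the number $s$ is logarithmic in $|K|$, and for $k=2$ the number $t$
is. At these two extremes, and for all the choices of $b$ and $k$ between them,
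Corollary \ref{cor:up} is sharp within a factor $O((\log\log|L|)^3)$. Balancing
$s$ and $t$ answers the question of the introduction.

\begin{theorem}\label{th:phi}
Let $\Phi(n)$ be the largest number of focal points of a non-dogmatic belief
function on a finite lattice with at most $n$ focal elements and at most $n$
active elements. Then, as $n\rightarrow\infty$,
\[
(1-o(1))\frac{(\log n)^2}{\log\log n}\leq\log\Phi(n)
\leq100\,(3+\log\log n)^2(\log n)^2.
\]
In particular $\Phi(n)=n^{(\log n)^{1+o(1)}}$. The lower bound is obtained on
Boolean lattices, with $m(\bot)=0$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th:main} (i). For the lower bound, apply
Proposition \ref{prop:blocks} with $k:=\lfloor\log n-\log\log n\rfloor$ and
$b:=\lfloor\log n/\log(k+1)\rfloor$. Then $s\leq n$, and $t\leq n$ because
$b\leq\log n$ and $2^k\leq n/\log n$. Finally
$\log|K|=bk=(1-o(1))(\log n)^2/\log\log n$.
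\end{proof}

On Boolean lattices one may also measure a description by the number of points
that its sets rule out. When $m(\Omega)\geq2/3$, this gives a bound which is
sharp up to a constant.
\begin{proposition}
Let $\Omega\neq\emptyset$, and consider a belief function on $2^\Omega$ such
that all co-atoms are focal and $m(\Omega)\geq2/3$. If every focal element
misses at most $d$ points and every active element misses at most $d'$ points,
then $|\Omega|\leq32\,dd'$. The belief function (\ref{eq:blocks}) satisfies
these assumptions with $|\Omega|=dd'$.
\end{proposition}
\begin{proof}
Here $B(\Omega,3/2)=K=2^\Omega$, and $d,d'\geq1$ by Lemma \ref{lem:same}. Take
$I:=\lfloor\sqrt{8|\Omega|d/d'}\rfloor$ and
$J:=\lfloor\sqrt{8|\Omega|d'/d}\rfloor$. By Proposition \ref{prop:small},
$\emptyset\in R(I,J)$. Hence
$|\Omega|\leq Id'+Jd\leq2\sqrt{8|\Omega|dd'}$, which is the claim. In
(\ref{eq:blocks}) we can take $d=b$ and $d'=k$.
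\end{proof}

The definitions of $F$, $W$ and $K$ make sense for any real function $m$ such
that $q=\widehat m$ is positive. The following example shows that Theorem
\ref{th:main} does not extend to this setting. It is built on the addressing
function, whose M\"obius support was used for a similar purpose in \cite{mss22}.
\begin{example}
Let $X$ be a set of $k\geq1$ points, let $C:=\{\omega_Q\mid Q\subseteq X\}$ be a
set of $2^k$ further points, and let $\Omega:=X\cup C$. For $A\subseteq\Omega$,
put $g(A):=1$ if $\omega_{A\cap X}\notin A$, and $g(A):=0$ otherwise. By
inclusion--exclusion on $A\cap X$ we have $g=\widehat a$, where
\[
a:=\sum_{P\subseteq Q\subseteq X}(-1)^{|Q\setminus P|}\,
\delta_{P\cup(C\setminus\{\omega_Q\})}.
\]
The $3^k$ sets appearing here are distinct, nonempty, and different from
$\Omega$. Put $m:=\frac12(\delta_\Omega+a)$. Then $q=\frac12(1+g)$ takes the
values $\frac12$ and 1, and the total mass is $q(\emptyset)=1$. Moreover
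$\ln q=(g-1)\ln2$, so $c=(a-\delta_\Omega)\ln2$. Hence $s=t=3^k+1$.

The sets $C\setminus\{\omega_Q\}$ are focal, so $K$ contains $\Omega$ and all
proper subsets of $C$. Therefore $|K|\geq2^{2^k}$. Since $\log_32>0.63$, this
exceeds $2^{s^{0.63}}$ for large $k$.
\end{example}

\begin{remark}
The logarithm in (\ref{eq:c}) cannot be replaced by an arbitrary nonlinear
function. Take $b=1$ and $k\geq3$ in (\ref{eq:blocks}), and consider the mass
$m_1\oplus m_1$. It has at most $(k+1)^2$ focal elements, and its commonality
function satisfies $\sqrt q=\widehat{m_1}$, where $m_1$ has only $k+1$ nonzero
values. Yet there are $2^k$ focal points.
\end{remark}

\begin{remark}
The two bounds on $\log\Phi(n)$ in Theorem \ref{th:phi} differ by a factor of
order $(\log\log n)^3$, and we have not determined the exact order. In
particular, we do not know whether $\log|K|=O(\log s\log t)$ holds without a
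lower bound on $m(\top)$.
\end{remark}

\end{document}
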